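\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\GND}{\mathrm{GND}}

\title{Lifted Sum-of-Squares in Open Universes:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted inference aims to reason about infinitely many objects with a finite computation. The main theorem of Ge, Juba and Nilsson (2025) asserts that a polynomial-size lifted program is sound and complete for bounded-degree sum-of-squares refutations over an infinite universe. We show that this theorem is false as stated, already for one unary relation and quantifier rank two. We then prove its conclusion, under the same hypotheses, after one change to the lifted system: a square $q^2$ becomes a product $qq^*$, where $q^*$ is a copy of $q$ with some names replaced by fresh ones. The program still has polynomial size for fixed rank and degree. The proof is short and elementary. Its main step expands a square so that every cross term changes sign when two names are swapped.
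\end{abstract}

\section{Introduction}

An agent seldom has a list of all the objects it may meet, or certainty about their properties. Ge, Juba and Nilsson~\cite{gjn}, henceforth GJN, proposed a logic for this situation. Knowledge consists of universally quantified constraints on random variables and their moments, and inference is by sum-of-squares refutation. Their main result (Theorem~5 of \cite{gjn}, which rests on their Theorem~4) concerns an explicitly compact knowledge base of quantifier rank $k$. It says that a program on just $k$ generic names is sound and complete for degree-$d$ refutations over the whole infinite universe.

That statement has a counterexample. Suppose each object carries a random number in $[-1,1]$, and the numbers of any two distinct objects have expected product at most $-1$. This knowledge base has rank two, and two objects can satisfy it. Three objects cannot, as one sees by squaring the sum of their numbers.

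We therefore do not prove the literal statement. We change the definition of the lifted system and prove the intended guarantee in full: soundness and completeness for \emph{all} degree-$d$ refutations over the infinite universe, by a program of polynomial size. The language, the hypotheses, the degree and the ground constraints used are those of GJN. We also show in a few lines exactly which refutations the unchanged system captures.

The argument draws on three existing ideas. The first is averaging over permutations of the names, which is standard in semidefinite programming~\cite{gp} and is the tool used by GJN. The second is multiplying two objects that share some labels while keeping their other labels apart. This is the product of flag algebras and graph limits~\cite{razborov,ls}, and it supplies the missing constraints. The third is the Hoeffding, or Efron--Stein, decomposition~\cite{hoeffding,es}. We use a formal version in which a fresh name plays the role of an independent sample, and this is what keeps the completeness proof short.

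\section{Related Work}

\textbf{Probability logics} GJN combine the sum-of-squares probability logic of Juba~\cite{juba}, built on the moment relaxations of Lasserre~\cite{lasserre} and others, with Belle's grounding method for open universes~\cite{belle}. Their transfer from $k$ names to infinitely many is restated as Theorem~1 of Ge \textit{et al.}~\cite{gjns}, and our counterexample applies to that statement too. We know of no earlier correction.

\medskip\noindent
\textbf{Symmetric sums of squares} The closest work concerns $n$ interchangeable objects, for finite $n$. Raymond \textit{et al.}~\cite{rsst} use the representation theory of the symmetric group to show that symmetric sums of squares over subset hypercubes are described by programs of size independent of $n$, and that flag expressions suffice. Potechin~\cite[Theorem~4.1]{potechin} deduces that, under a symmetric functional, any square decomposes into squares of polynomials that are symmetric outside a bounded set of indices. Our Lemma~\ref{lem:complete} is an infinite-universe counterpart of that theorem. Acevedo and Blekherman~\cite{ab} describe limiting pseudomoment cones of symmetric forms by gluing matrices. Thus the principle that flag products capture symmetric squares is not ours. Our contributions are the counterexample, the repair, and a direct proof of the form of this principle that the repair needs.

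\medskip\noindent
\textbf{Other approaches} Ghosh \textit{et al.}~\cite{ghl} solve linear programs that are finite up to renaming, in polynomial time when the atom dimension is fixed. The difficulty here comes from the semidefinite constraints.

\section{Background and Notation}

We recall the setting of GJN, first for the language and then for proofs.

\subsection{Probability Relational Logic}

\textbf{Language:} The countably infinite set of names consists of finitely many \emph{constants} and the remaining, \emph{generic}, names. A \emph{term} is a relation symbol applied to variables and constants. Substituting names for its variables gives a \emph{ground term}, which we treat as a real indeterminate. A polynomial in ground terms is \emph{over} a set $N$ if all its generic names lie in $N$. It may mention any constants.

\medskip\noindent
\textbf{Knowledge Base:} A knowledge base $\Delta$, which includes any query, is a finite set of formulas $\forall\,\Xi\supset\phi$. The guard $\Xi$ is a Boolean combination of equalities among variables and constants. The body $\phi$ is a logical constraint $g\ge0$ or $h=0$, or an expectation constraint $e(b)\ge0$, for polynomials $g,h,b$ in the terms. The \emph{rank} $k$ is the largest number of variables in one formula. We write $\GND(\Delta)$ for the set of instances of the bodies under substitutions that satisfy the guards. Instances whose polynomial is zero are discarded.

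We use only ground terms that occur in $\GND(\Delta)$, since any others may be set to zero. Each has at most $k$ generic names. We call $\Delta$ \emph{explicitly compact} if, for some $U\ge1$, each ground term $\tau$ has a constraint $U_\tau-\tau^2\ge0$ in $\GND(\Delta)$ with $U_\tau\le U$.

\medskip\noindent
\textbf{Semantics:} A \emph{model} is a joint distribution of the ground terms under which the logical constraints hold almost surely and the expectation constraints hold.

\subsection{Sum-of-Squares Refutations}

Like GJN, we take the degree $d\ge2$ to be even. A \emph{degree-$d$ expression} over a ground knowledge base is a finite sum of summands
\begin{equation}\label{eq:summands}
g\,p^2,\qquad h\,u,\qquad \lambda\,b,
\end{equation}
each of degree at most $d$. Here $g,h,b$ come from constraints of the three kinds, $g=1$ is always allowed, $p$ and $u$ are polynomials, and $\lambda\ge0$. A \emph{refutation} is an expression equal to $-1$.

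A \emph{degree-$d$ pseudomodel} is a linear functional $e$ on polynomials of degree at most $d$ that has $e(1)=1$ and is nonnegative on all degree-$d$ expressions. In other words, it solves the sum-of-squares semidefinite program.\footnote{We use the usual truncation, dual to degree-$d$ refutations and also used in \cite{gjns}, in which the localizing matrix of $g$ is indexed by monomials of degree at most $(d-\deg g)/2$. The cutoff printed in \cite{gjn} is $d/2-\deg g$. Our counterexample holds with that cutoff as well, for every even $d\ge4$.} A pseudomodel rules out a refutation. Any model of an explicitly compact knowledge base gives a pseudomodel of every degree.

\section{Reasoning in Open Universes}

We begin with the reason that a finite grounding is not enough. We then define the repaired system and prove it sound and complete.

\subsection{Grounding on Finitely Many Names}

Let $\GND(\Delta,s)$ consist of the instances obtained using the constants and $s$ fixed generic names. The lifted system of GJN is $\GND(\Delta,k)$ together with the equations $e(\mu)=e(\mu')$ for monomials that differ by a permutation of those generic names. Their Theorem~4 asserts that $\GND(\Delta)$ has a degree-$d$ pseudomodel exactly when $\GND(\Delta,k)$ does. The completeness half of their Theorem~5 asserts that the lifted system has a degree-$d$ refutation whenever an explicitly compact $\GND(\Delta)$ has no degree-$d$ pseudomodel.

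\begin{proposition}\label{prop:counter}
For even $s\ge2$, let $\Delta_s$ be the explicitly compact knowledge base of rank two
\[
\forall\ 1-P(x)^2\ge0,\qquad
\forall\,x\ne y\supset -e\big(P(x)P(y)\big)-\tfrac1{s-1}\ge0 .
\]
Then $\GND(\Delta_s,s)$ has a model invariant under permutations of its names, but $\GND(\Delta_s)$ has a degree-$2$ refutation.
\end{proposition}

\begin{proof}
Choose $(P(1),\dots,P(s))$ uniformly among the $\pm1$ vectors with sum zero. Squaring the sum and taking expectations gives $e(P(i)P(j))=-1/(s-1)$ for $i\ne j$, so this is a model. With $i,j$ ranging over $s+1$ names, however,
\[
\Big(\sum_iP(i)\Big)^2+\sum_i\big(1-P(i)^2\big)
+\sum_{i\ne j}\Big(-P(i)P(j)-\frac1{s-1}\Big)=-\frac{s+1}{s-1}.
\]
Rescaling gives a refutation.
\end{proof}

The case $s=2$ contradicts both assertions. The proof in \cite{gjn} checks the semidefinite program one ground formula at a time, whereas a single square can involve arbitrarily many names. Larger $s$ shows that no number of names depending only on $k$ and $d$ would repair the theorem. Indeed, $\Delta_s$ is written with $O(\log s)$ bits and needs more than $s$ names.

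\subsection{Equivalence Classes}

A \emph{renaming} is a permutation of the generic names. Any injection from a finite set of generic names into the generic names extends to a renaming. Renamings preserve guards, so they preserve $\GND(\Delta)$ and its expressions. Let $K$ be the set of generic names of $\GND(\Delta,k)$. A substitution uses at most $k$ generic names, so $\GND(\Delta,k)$ consists of exactly the members of $\GND(\Delta)$ that are over $K$, and every ground constraint can be renamed into it.

\begin{definition}
Two monomials are \emph{equivalent} if a renaming carries one to the other. For polynomials, $f\equiv f'$ means that $f$ and $f'$ become equal when equivalent monomials are identified. A linear functional is \emph{invariant} if it agrees on equivalent monomials.
\end{definition}

The relation $\equiv$ respects linear combinations, though not products. In this notation, a lifted refutation of GJN is an expression $f$ over $\GND(\Delta,k)$ with $f\equiv-1$.

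\begin{lemma}\label{lem:average}
If $f\equiv-1$ and $f$ is over a finite set $N$, then the average of $f$ over all permutations of $N$ equals $-1$.
\end{lemma}

\begin{proof}
Equivalent monomials over $N$ differ by a permutation of $N$, so they have the same average.
\end{proof}

This already tells us what the original system captures. Call a summand in \eqref{eq:summands} \emph{local} if it mentions at most $k$ generic names.

\begin{proposition}\label{prop:local}
The lifted system of GJN has a degree-$d$ refutation if and only if $\GND(\Delta)$ has a degree-$d$ refutation whose summands are all local.
\end{proposition}

\begin{proof}
Given a lifted refutation, average it over the permutations of $K$ and apply Lemma~\ref{lem:average}. Given a refutation with local summands, rename each summand separately into $K$. The new sum is equivalent to $-1$.
\end{proof}

\subsection{Satisfiability}

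We next apply the standard duality argument for bounded variables (compare \cite{jh}). Working modulo $\equiv$ keeps it finite-dimensional, although the universe is infinite.

\begin{lemma}\label{lem:dual}
If $\Delta$ is explicitly compact and $\GND(\Delta)$ has no degree-$d$ refutation, then $\GND(\Delta)$ has an invariant degree-$d$ pseudomodel $e$. It satisfies $|e(\mu)|\le U^{d/2}$ for all monomials $\mu$ of degree at most $d$.
\end{lemma}

\begin{proof}
Let $V$ be the space of polynomials of degree at most $d$, modulo $\equiv$. It has finite dimension, since each monomial can be renamed into a fixed set of $kd$ generic names. The expressions form a convex cone in $V$. This cone omits $-1$, since otherwise Lemma~\ref{lem:average} would give a refutation. It therefore lies in a closed half-space through the origin. That is, some nonzero invariant functional $e$ is nonnegative on all expressions.

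For monomials $\nu,\nu'$ and a ground term $\tau$, the expressions $(U_\tau-\tau^2)\nu^2$ and $(\nu\pm\nu')^2$ give
\[
e(\tau^2\nu^2)\le U e(\nu^2),\qquad 2|e(\nu\nu')|\le e(\nu^2)+e(\nu'^2),
\]
whenever the degrees are at most $d$. By induction, the first inequality yields $e(\nu^2)\le U^{d/2}e(1)$ for $\deg\nu\le d/2$. Every monomial $\mu$ of degree at most $d$ is a product of two such $\nu$, so the second yields $|e(\mu)|\le U^{d/2}e(1)$. As $e\ne0$, we have $e(1)>0$, and we divide by it.
\end{proof}

\subsection{Reflected Sum-of-Squares}

Put $r=kd/2$, so that a monomial of degree at most $d/2$ has at most $r$ generic names. Fix sets $A,B,B^*$ of $r$ generic names each, disjoint from one another and from $K$. Let $q\mapsto q^*$ be the renaming that exchanges $B$ with $B^*$ along a fixed bijection and fixes all other names.

\begin{definition}[Reflected Sum-of-Squares]
A \emph{degree-$d$ reflected expression} is a finite sum of summands
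\[
g\,q\,q^*,\qquad h\,u,\qquad \lambda\,b,
\]
each of degree at most $d$. Here $g,h,b$ come from $\GND(\Delta,k)$, with $g=1$ allowed, $q$ and $u$ are over $K\cup A\cup B$, and $\lambda\ge0$. A \emph{reflected refutation} is a reflected expression $f$ with $f\equiv-1$. The \emph{reflected program} asks for an invariant functional $e$ with $e(1)=1$ that is nonnegative on all reflected expressions.
\end{definition}

Since $q^*=q$ when $q$ is over $K$, every lifted refutation of GJN is a reflected refutation. Written out, the program has one variable for each equivalence class of monomials of degree at most $d$, and its constraints are
\begin{equation}\label{eq:program}
e(1)=1,\qquad
\big[e(g\,\mu\,\nu^*)\big]_{\mu,\nu}\succeq0,\qquad
e(h\,\omega)=0,\qquad e(b)\ge0 .
\end{equation}
Here $\mu,\nu,\omega$ range over monomials over $K\cup A\cup B$ with $\deg\mu,\deg\nu\le(d-\deg g)/2$ and $\deg\omega\le d-\deg h$. The matrices are symmetric because $(g\mu\nu^*)^*=g\nu\mu^*$.

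\begin{theorem}\label{thm:size}
Let $\Delta$ have $c$ constants and $n$ formulas, each with at most $m$ terms. For fixed $k$ and $d$, the reflected program is a semidefinite program of dimensions polynomial in $c,n,m$, and it can be constructed in polynomial time.
\end{theorem}

\begin{proof}
At most $n(c+k)^k$ ground constraints are used. Over the $k+3r$ generic names there are at most $M=nm(c+k+3r)^k$ ground terms, and hence at most $(M+1)^d$ monomials of degree at most $d$. These represent every class. Equivalence is tested by trying the $(k+3r)!$ permutations of the names, which is a constant number.
\end{proof}

\begin{example}
Take $K=\{1,2\}$ and $\beta\in B$. Every $\Delta_s$ from Proposition~\ref{prop:counter} now has, after rescaling, a refutation with two summands:
\[
P(\beta)P(\beta^*)+\Big(-P(1)P(2)-\frac1{s-1}\Big)\equiv-\frac1{s-1}.
\]
\end{example}

\subsection{Soundness and Completeness}

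Two lemmas connect squares with reflected products. The first contains the main step: a square on any number of names is equivalent to a sum of reflected products on our fixed names.

\begin{lemma}\label{lem:complete}
Every degree-$d$ expression over $\GND(\Delta)$ is equivalent to a degree-$d$ reflected expression.
\end{lemma}

\begin{proof}
Treat each summand separately, and rename it so that its constraint lies in $\GND(\Delta,k)$. A summand $\lambda b$ needs nothing more. For $hu$, split $u$ into monomials. Each has at most $2r$ generic names, so a renaming that fixes $K$ moves it into $K\cup A\cup B$.

It remains to treat $gp^2$. Let $N$ be the set of generic names of $p$ outside $K$. Give each $i\in N$ two fresh names $i'$ and $i''$, all distinct and outside $K\cup N$. Let $t_i$ be the linear operator on polynomials that swaps $i$ with $i'$. These operators commute. For $S\subseteq N$ put
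\[
p'_S=\prod_{i\in S}(1-t_i)\prod_{i\in N\setminus S}t_i\ \,p .
\]
The unprimed generic names of $p'_S$ lie in $K\cup S$. Let $p''_S$ be $p'_S$ with every $i'$ replaced by $i''$. Expanding $\prod_{i\in N}\big((1-t_i)+t_i\big)=1$ gives $p=\sum_Sp'_S=\sum_Sp''_S$, and so
\[
gp^2=\sum_{S,T\subseteq N}g\,p'_S\,p''_T .
\]

\emph{Terms with $S\ne T$ are equivalent to zero.} Suppose $i\in S\setminus T$. The swap $t_i$ negates $p'_S$, because $t_i(1-t_i)=-(1-t_i)$. It fixes $g$ and $p''_T$, which mention neither $i$ nor $i'$. The term is therefore equivalent to its own negative. If $i\in T\setminus S$, swap $i$ with $i''$ instead.

\emph{Terms with $|S|>r$ are zero.} Each monomial of $p$ has at most $r$ generic names. It thus omits some $i\in S$, and $1-t_i$ annihilates it.

\emph{Terms with $S=T$ and $|S|\le r$ are equivalent to reflected products.} Write $p'_S=\sum_\mu a_\mu\mu$ and fix an injection $S\to A$. For each monomial $\mu$ separately, choose an injection of its primed names, of which there are at most $r$, into $B$. Let $\bar\mu$ be the result of applying both injections to $\mu$, and set $q_S=\sum_\mu a_\mu\bar\mu$.

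Consider monomials $\mu,\nu$ of $p'_S$, and let $\nu''$ be the copy of $\nu$ in $p''_S$. Our choices keep $K$ fixed and send $S$ into $A$, the primed names of $\mu$ into $B$, and the doubly primed names of $\nu''$ into $B^*$. This map is injective, so it extends to a renaming, which carries $g\mu\nu''$ to $g\bar\mu\bar\nu^*$. Summing with coefficients $a_\mu a_\nu$ gives $g\,p'_S\,p''_S\equiv g\,q_S\,q_S^*$.

Altogether,
\begin{equation}\label{eq:key}
g\,p^2\equiv\sum_{S\subseteq N,\ |S|\le r}g\,q_S\,q_S^*,
\end{equation}
and $\deg q_S\le\deg p$, so the degree bound is kept.
\end{proof}

\begin{example}
Let $p=\sum_{i\in N}P(i)$ with $|N|=s$. With $\alpha\in A$ and $\beta\in B$, we may take $q_\emptyset=sP(\beta)$ and $q_{\{i\}}=P(\alpha)-P(\beta)$. All other $q_S$ vanish, and \eqref{eq:key} reads
\[
p^2\equiv s^2P(\beta)P(\beta^*)+s\big(P(\alpha)-P(\beta)\big)\big(P(\alpha)-P(\beta^*)\big).
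\]
The number of names in $p$ now appears only in the coefficients.
\end{example}

The second lemma is the classical argument that an infinite exchangeable sequence cannot be negatively correlated (see \cite{aldous}).

\begin{lemma}\label{lem:sound}
An invariant degree-$d$ pseudomodel $e$ of $\GND(\Delta)$ is nonnegative on every degree-$d$ reflected expression.
\end{lemma}

\begin{proof}
Only the summands $gqq^*$ need an argument. Form copies $q_1,\dots,q_\ell$ of $q$ by replacing $B$ with pairwise disjoint sets of fresh names. Then $gq_i^2\equiv gq^2$, and $gq_iq_j\equiv gqq^*$ for $i\ne j$. Hence
\[
0\le e\big(g\,(q_1+\dots+q_\ell)^2\big)=\ell\,e(gq^2)+\ell(\ell-1)\,e(gqq^*).
\]
Divide by $\ell^2$ and let $\ell\to\infty$.
\end{proof}

We can now state the replacements for Theorems~4 and~5 of GJN.

\begin{theorem}\label{thm:transfer}
For every $\Delta$, the solutions of the degree-$d$ reflected program are exactly the invariant degree-$d$ pseudomodels of $\GND(\Delta)$.
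\end{theorem}

\begin{proof}
A solution is a pseudomodel by Lemma~\ref{lem:complete}. The converse is Lemma~\ref{lem:sound}.
\end{proof}

\begin{theorem}[Soundness and completeness]\label{thm:main}
For an explicitly compact knowledge base $\Delta$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\GND(\Delta)$ has a degree-$d$ pseudomodel;
\item[(b)] $\GND(\Delta)$ has no degree-$d$ refutation;
\item[(c)] the degree-$d$ reflected program is feasible;
\item[(d)] there is no degree-$d$ reflected refutation.
\end{enumerate}
\end{theorem}

\begin{proof}
Applying the functional to a refutation would give $-1\ge0$, so (a) implies (b), and (c) implies (d). By Lemma~\ref{lem:complete}, a refutation yields a reflected refutation, so (d) implies (b). Finally, under (b), Lemma~\ref{lem:dual} provides an invariant pseudomodel. This gives (a), and by Lemma~\ref{lem:sound} it gives (c).
\end{proof}

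Explicit compactness, which GJN also assume in their Theorem~5, enters only through Lemma~\ref{lem:dual}. Appendix~\ref{app:compact} shows that it cannot be dropped.

\subsection{Discussion of Tractability}

Theorems~\ref{thm:size} and~\ref{thm:main} reduce inference to one semidefinite program of polynomial size. Exact semidefinite feasibility is not known to be decidable in polynomial time, and sum-of-squares proofs can need very large coefficients~\cite{odonnell}. As in GJN, the running time guarantee therefore concerns refutations with coefficients up to a given size. We check that size may be measured in the original refutation over the infinite universe.

Let $\|p\|$ be the sum of the absolute values of the coefficients of $p$. The \emph{weight} of a refutation is the sum of the numbers $\|p\|^2$, $\|u\|$ and $\lambda$ over its summands \eqref{eq:summands}.

We use the ellipsoid method in the following form~\cite[Section~4.3]{gls}. Let $F$ be a convex function on $\mathbb{R}^D$ that can be evaluated to any precision in polynomial time. Given a rational cube and a rational $\varepsilon>0$, one can find a point $y$ such that $F(y)\le F(x)+\varepsilon$ for every $x$ whose $\varepsilon$-ball lies in the cube. The time is polynomial in $D$ and the bit length of the input.

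\begin{corollary}
Fix $k$ and $d$. There is an algorithm that takes an explicitly compact $\Delta$ of rank $k$ with rational coefficients, and an integer $W\ge1$, and runs in time polynomial in $\log W$ and the bit length of $\Delta$. It accepts if $\GND(\Delta)$ has a degree-$d$ refutation of weight at most $W$. It rejects if $\GND(\Delta)$ has no degree-$d$ refutation.
\end{corollary}

\begin{proof}
For invariant $e$ with $e(1)=1$, let $F(e)$ be the largest violation in \eqref{eq:program}. That is, $F(e)$ is the maximum of $0$, the negated least eigenvalues of the matrices, the numbers $|e(h\omega)|$, and the numbers $-e(b)$. This function is convex, and by Theorem~\ref{thm:size} it can be evaluated to any precision in polynomial time. If there is no refutation, Lemmas~\ref{lem:dual} and~\ref{lem:sound} give a zero of $F$ whose coordinates are bounded by $U^{d/2}$.

Suppose instead that there is a refutation of weight at most $W$. In \eqref{eq:key}, a monomial of $p$ contributes to $q_S$ only if it mentions every name in $S$, and then it contributes $2^{|S|}$ signed monomials. Hence $\sum_S\|q_S\|\le3^r\|p\|$, and for every $e$,
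\[
e(gp^2)\ge-F(e)\sum_S\|q_S\|^2\ge-9^rF(e)\,\|p\|^2 .
\]
The renamings in Lemma~\ref{lem:complete} also give $e(hu)\ge-F(e)\|u\|$ and $e(\lambda b)\ge-F(e)\lambda$. Summing over the refutation yields $-1\ge-9^rWF(e)$. Thus $F\ge\delta$ everywhere, where $\delta=9^{-r}/W$.

Run the ellipsoid method on the cube of radius $U^{d/2}+1$ with $\varepsilon=\delta/4$, and evaluate $F$ at its output to within $\delta/4$. The estimate is at most $\delta/2$ in the first case and at least $3\delta/4$ in the second.
\end{proof}

\section{Comparison to Other Proofs}

Table~\ref{tab:compare} sets our argument beside the two nearest ones.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textit{Argument} & Squares covered & Main tool\\
\midrule
GJN \cite{gjn} & on at most $k$ generic names & averaging\\
Symmetry reduction \cite{rsst,potechin} & on $n$ names, for each given $n$ & representations of $S_n$\\
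This paper & on any number of names at once & swapping two names\\
\bottomrule
\end{tabular}
\caption{Ways of reducing symmetric sums of squares to small programs.}
\label{tab:compare}
\end{table}

\subsection{Grounding and Averaging}

The argument of GJN is valid for local summands, and Proposition~\ref{prop:local} recovers the resulting statement about refutations without duality or compactness. By Proposition~\ref{prop:counter}, some further idea is needed for general squares. Here that idea is the single identity \eqref{eq:key}.

\subsection{Symmetry Reduction}

The results of \cite{rsst,potechin} are exact for each finite universe, which ours are not. To use them here, one would decompose the polynomials under the stabilizer of each constraint and then control the resulting programs as $n$ grows. In an infinite universe fresh names are always available, so orthogonality follows from one transposition. We need neither irreducible representations nor a limit of programs, and no coefficient depends on the size of the universe. The only outside fact used in Theorem~\ref{thm:main} is hyperplane separation in finite dimension.

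\section{Future Work and Conclusion}

Grounding on $k$ generic names captures exactly the refutations whose summands are local. Replacing squares by reflected products captures all refutations of the same degree, still with a program of polynomial size, so the tractability that GJN set out to establish does hold. We have not tried to minimize the $k+3kd/2$ generic names used, and a smaller number would matter in practice. We also leave open how to decide the existence of arbitrary pseudomodels without explicit compactness, where Theorem~\ref{thm:transfer} describes only the invariant ones.

\appendix
\section{Explicit Compactness Example}\label{app:compact}

Let $\Delta$ consist only of $\forall\,x\ne y\supset-e(P(x)P(y))-1\ge0$. With $K=\{1,2\}$ and $\beta\in B$, it has the reflected refutation
\[
P(\beta)P(\beta^*)+\big(-P(1)P(2)-1\big)\equiv-1,
\]
so it has no invariant pseudomodel. Nevertheless it has a model. Take independent uniform signs $\xi_1,\xi_2,\dots$ and set
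\[
a_i=1+\sum_{j<i}a_j^2,\qquad P(i)=\xi_i-\sum_{j<i}a_j\xi_j .
\]
For $i<\ell$ we get $e(P(i)P(\ell))=\sum_{j<i}a_j^2-a_i=-1$. Each $P(i)$ is bounded, so all moments exist, but there is no common bound. Thus Theorem~\ref{thm:main} fails without explicit compactness.

\end{document}
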